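\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,float}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb R}
\def\cK{\mathcal K}\def\cP{\mathcal P}\def\cS{\mathcal S}\def\cV{\mathcal V}\def\cW{\mathcal W}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bC{\mathbf C}\def\bD{\mathbf D}\def\bE{\mathbf E}
\def\bG{\mathbf G}\def\bH{\mathbf H}\def\bI{\mathbf I}\def\bK{\mathbf K}\def\bL{\mathbf L}
\def\bM{\mathbf M}\def\bP{\mathbf P}\def\bQ{\mathbf Q}\def\bT{\mathbf T}\def\bU{\mathbf U}
\def\bV{\mathbf V}\def\bW{\mathbf W}\def\bX{\mathbf X}\def\bY{\mathbf Y}\def\bZ{\mathbf Z}
\def\bS{\mathbf\Sigma}
\def\bb{\mathbf b}\def\bc{\mathbf c}\def\bg{\mathbf g}\def\bh{\mathbf h}\def\br{\mathbf r}
\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}\def\bx{\mathbf x}\def\by{\mathbf y}
\def\bz{\mathbf z}\def\bff{\mathbf f}\def\zero{\mathbf 0}
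\def\edet{e^{\rm det}}\def\eran{e^{\rm ran}}\def\wt{\widetilde}
\DeclareMathOperator{\ran}{range}\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\vol}{vol}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator*{\argmin}{argmin}

\title{The cost of approximating the pseudoinverse solution of numerically singular range-symmetric systems without the transpose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GMRES-type methods find the pseudoinverse solution of a range-symmetric system $\bA\bx=\bb$ with about $\rank(\bA)$ products with $\bA$ and none with $\bA^\top$. We ask what remains of this when the singular values $\sigma_j$ decay instead of vanishing. Range symmetry is quantified by a constant $\mu$ such that $\mu^{-1}\|\bA\bx\|\le\|\bA^\top\bx\|\le\mu\|\bA\bx\|$ for all $\bx$. We prove a sharp convergence bound for RSMAR and GMRES in terms of $\mu$ and the singular values. We then study the worst-case error of all transpose-free methods that use $m$ products, in exact arithmetic, on possibly inconsistent systems whose pseudoinverse solution is $\bA^\top\bw$ with $\|\bw\|\le1$. On the class $\sigma_j\le\rho^{j-1}$, a deterministic method can converge uniformly in the dimension if and only if $\mu\rho^2<1$. On the class $\sigma_j\le j^{-a}$ with $\mu>1$, no deterministic method can. On the latter class a randomized range restricted method has error $O(\min\{1,\mu^{(q+1)/2}m^{-a}\})$ with probability at least $2/3$, where $q=\lfloor1/(2a)\rfloor+1$. For sufficiently large dimension we prove a lower bound of the same order for all adaptive randomized methods.
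\end{abstract}

\section{Introduction}

Let $\bA\in\R^{n\times n}$ be range-symmetric, that is, $\ran(\bA)=\ran(\bA^\top)$, and let $\bb\in\R^n$ be arbitrary. Our subject is the possibly inconsistent system
\begin{equation}\label{lin}\bA\bx=\bb\end{equation}
and its pseudoinverse solution $\bx_\star=\bA^\dag\bb$. The matrix is available only through products $\bv\mapsto\bA\bv$. A method that uses nothing else is called transpose-free.

Brown and Walker \cite{BW} showed that GMRES \cite{SS} reaches a least squares solution of \eqref{lin}. The range restricted methods RRGMRES \cite{CLR00} and DGMRES \cite{Sidi} reach $\bx_\star$ itself. Du, Fan, and Wang \cite{DFW} introduced RSMAR, which minimizes $\|\bA(\bb-\bA\bx)\|$ over the Krylov subspace and extends MINARES \cite{MOS} to nonsymmetric matrices. They proved that RSMAR and GMRES have the same final iterate, and that the lifting step of Liu, Milzarek, and Roosta \cite{LMR} turns this iterate into $\bx_\star$. Since the Krylov subspace has dimension at most $\rank(\bA)+1$, range symmetry makes the transpose unnecessary at a cost that does not depend on $n$.

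These are theorems about termination. For a discretized ill-posed problem, or for a low rank matrix with a small perturbation, the rank is typically close to $n$ and only the numerical rank is small. The behavior of RSMAR on ill-posed problems is left open in \cite{DFW}. Behind it lies a more basic question. Does range symmetry still replace the transpose when the singular values merely decay, and if so, with which method and at what cost?

Some hypothesis is needed. Derezi\'nski, Epperly, and Meyer \cite{DEM} proved that transpose-free methods need at least $n/2$ products on orthogonal systems. Halikias, Hochstenbach, and Townsend \cite{HHT} proved that they need $n$ products for near-optimal low rank approximation of general matrices. Boull\'e, Halikias, Otto, and Townsend \cite{BHOT} approximate a compact operator without its adjoint, but they require a known self-adjoint operator whose domain contains the range of the adjoint. We assume no such knowledge. We assume only bounds on the singular values $\sigma_j$ of $\bA$ and the quantitative form of range symmetry
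\begin{equation}\label{mu}
\mu^{-1}\|\bA\bx\|\le\|\bA^\top\bx\|\le\mu\|\bA\bx\|\qquad\mbox{for all }\bx\in\R^n.
\end{equation}
This condition says that the $\bA$-residual of RSMAR is equivalent to the residual of the normal equations.

Our results are the following. Items (ii)--(v) concern the worst-case error $\|\bx-\bx_\star\|$ under the source condition $\bx_\star=\bA^\top\bw$, $\|\bw\|\le1$.
(i) The $k$th residual $\br_k^{\rm A}$ of RSMAR satisfies
$$\|\bA\br_k^{\rm A}\|\le\big(\mu^{\lfloor(k+1)^2/4\rfloor}\sigma_1\cdots\sigma_{k+1}\big)^{1/(k+1)}\|\bb\|,$$
and equality is attained for every $\mu$ and $k$. There is a corresponding bound for GMRES (Theorem \ref{rsmar}).
(ii) On the class $\sigma_j\le\rho^{j-1}$, a deterministic method can converge uniformly in $n$ if and only if $\mu\rho^2<1$. On the class $\sigma_j\le j^{-a}$ this is impossible for every $\mu>1$ (Theorems \ref{detlow} and \ref{threshold}).
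(iii) A randomized range restricted method converges uniformly in $n$ for every $\mu$, as soon as some power of the singular value bounds is summable. With an a priori choice of parameters, it attains the optimal order of accuracy for noisy data (Theorem \ref{upper}).
(iv) We prove a lower bound for all adaptive randomized methods and arbitrary singular value bounds (Theorem \ref{lower}). For $\sigma_j\le j^{-a}$ and large $n$, it shows that the optimal error after $m$ products is
$$\min\{1,\mu^{(q+1)/2}m^{-a}\},\qquad q=\lfloor1/(2a)\rfloor+1,$$
up to factors depending only on $a$ (Corollary \ref{algebraic}). This is our main result.
(v) A few random vectors do not suffice. For $\sigma_j\le j^{-a}$ and $\mu>1$, the block Krylov subspace of depth $k$ generated by $\bb$ and $p$ Gaussian vectors can stay at distance of order $(p+\ln k)^{-a}$ from $\bx_\star$ (Theorem \ref{few}).

Section \ref{pre} contains the definitions and tools. Section \ref{secdet} treats GMRES-type methods and general deterministic methods. Section \ref{secran} treats randomized methods. Section \ref{end} lists what remains open.

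{\it Other related research}. GMRES on singular and nearly singular systems is analyzed further in \cite{ES,MR}. Its regularizing property was proved in \cite{CLR02} under the assumption that the iteration terminates for exact data, and its failures on ill-posed problems are discussed in \cite{GNNR,JH}. Tikhonov regularization on Arnoldi subspaces is studied in \cite{LR,RR}. Products of singular values were used by Moret \cite{Moret} to bound GMRES residuals for compact perturbations of the identity, and by Novati \cite{Novati} to study the Arnoldi process for ill-posed problems. Cyclic shifts are classical hard examples for GMRES \cite{NRT}, and weighted ones appear in \cite{HHT}. Our randomized method builds on the range finder of \cite{HMT} and on the approximation of $\bA$ by $\bA\bP$, with $\bP$ a projector, used in \cite{BHOT}. Our lower bounds use the resisting oracle of \cite{NY}, the conditioning of Haar matrices as in \cite{DEM}, and the idea from \cite{Chewi} that rotation invariance confines an adaptive method to a Krylov subspace with Gaussian starting vectors.

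\section{Preliminaries}\label{pre}

\subsection{Notation}

All matrices are real and all arithmetic is exact. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The singular values of $\bM$ are $\sigma_1(\bM)\ge\sigma_2(\bM)\ge\cdots$, continued by zeros, and $\sigma_j=\sigma_j(\bA)$. For a vector or a matrix $\bB$, we put $\cK_k(\bA,\bB)=\ran[\bB\ \ \bA\bB\ \cdots\ \bA^{k-1}\bB]$ and $\cK_0(\bA,\bB)=\{\zero\}$. The least squares residual is $\br_\star=\bb-\bA\bx_\star$. Range symmetry gives $\bA\br_\star=\zero$.

The volume of $\bX\in\R^{n\times i}$ is $\vol(\bX)=\det(\bX^\top\bX)^{1/2}$, and it equals one if $i=0$. We use the standard relations
\begin{gather}
\vol[\bx\ \ \bX]=\dist(\bx,\ran(\bX))\vol(\bX),\qquad \vol[\bX\ \ \bZ]\le\vol(\bX)\vol(\bZ),\label{vol1}\\
|\det(\bY^\top\bM\bX)|\le\sigma_1(\bM)\cdots\sigma_i(\bM)\vol(\bX)\vol(\bY),\qquad\bX,\bY\in\R^{n\times i}.\label{vol2}
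\end{gather}

\subsection{The range-symmetry constant}

Let $\mu(\bA)$ be the least $\mu\ge1$ for which \eqref{mu} holds. It is finite if and only if $\nul(\bA)=\nul(\bA^\top)$, which is range symmetry. It equals one if and only if $\bA$ is normal. For range-symmetric $\bA\ne\zero$,
\begin{equation}\label{muformula}\mu(\bA)=\max\{\|\bA^\top\bA^\dag\|,\|\bA^\dag\bA^\top\|\}.\end{equation}
Thus $\mu(\bA)$ is at most the condition number, and it can be far smaller. By Douglas's lemma \cite{Douglas}, a bounded operator on a Hilbert space has the same range as its adjoint exactly when \eqref{mu} holds for some $\mu$. An example is the compact solution operator of a uniquely solvable convection--diffusion Dirichlet problem with smooth coefficients on a smooth bounded domain, for which both ranges are $H^2\cap H_0^1$.

\begin{lemma}\label{landau}
Let $\mu(\bA)\le\mu$ and $d=\rank(\bA^\top\bA-\bA\bA^\top)$. Then every $\bX\in\R^{n\times i}$ satisfies
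$$\vol(\bA\bX)^2\le\mu^{\min\{i,d\}}\vol(\bX)\vol(\bA^2\bX).$$
In particular, $\|\bA\bx\|^2\le\mu\|\bx\|\|\bA^2\bx\|$. The same holds with $\bA^\top$ in place of $\bA$.
\end{lemma}
\begin{proof}
Let $\bZ=\bA\bX$. By \eqref{vol2}, $\vol(\bZ)^2=\det(\bX^\top\bA^\top\bZ)\le\vol(\bX)\vol(\bA^\top\bZ)$. Let $\bM_1$ and $\bM_2$ be the Gram matrices of $\bA^\top\bZ$ and $\bA\bZ$. Then $\bM_1\preceq\mu^2\bM_2$ and $\rank(\bM_1-\bM_2)\le d$. If $\bM_2$ is singular, so is $\bM_1$. Otherwise the eigenvalues of $\bM_2^{-1}\bM_1$ lie in $[0,\mu^2]$, and at most $\min\{i,d\}$ of them differ from one. In both cases $\vol(\bA^\top\bZ)\le\mu^{\min\{i,d\}}\vol(\bA\bZ)$. The hypotheses are symmetric in $\bA$ and $\bA^\top$.
\end{proof}

\subsection{Problem classes and transpose-free methods}

Fix $\mu\ge1$ and a sequence $s_1\ge s_2\ge\cdots\ge0$. The class $\cP_n(\mu,s)$ consists of the pairs $(\bA,\bb)\in\R^{n\times n}\times\R^n$ such that
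$$\mu(\bA)\le\mu,\qquad\sigma_j\le s_j\ \mbox{ for all }j,\qquad\bx_\star=\bA^\top\bw\ \mbox{ for some }\|\bw\|\le1.$$
The inconsistent part $\br_\star$ is not restricted.

A method with $m$ products receives $\bb$. For $t=1,\ldots,m$, it chooses a vector $\by_t$ and receives $\bA\by_t$. It then returns a vector $\bx$. Each choice is an arbitrary measurable function of what has been received, and may depend on $n$, $\mu$, and $s$. A randomized method may also use an independent random seed.

Let $\edet_m$ be the infimum of the numbers $\varepsilon$ for which some deterministic method with $m$ products achieves $\|\bx-\bx_\star\|\le\varepsilon$ on every problem in $\cP_n(\mu,s)$. Define $\eran_m$ in the same way for randomized methods, requiring success with probability at least $2/3$ on each problem. The output $\bx=\zero$ shows that $\eran_m\le\edet_m\le s_1$. Our bounds involve
\begin{equation}\label{gt}
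\gamma(k)=\min_{1\le j\le k}\mu^{\lfloor j/2\rfloor}s_j,\qquad
\tau_q(k)=\bigg(\frac1k\sum_{k<j\le n}s_j^{2q}\bigg)^{1/(2q)},\quad q=1,2,\ldots.
\end{equation}
The quantity $\tau_1(k)$ is familiar from the theory of Gaussian information \cite{HMT,HKNPU}.

\subsection{A weighted cyclic shift}

Let $\bu_1,\ldots,\bu_\ell$ be orthonormal, with indices read modulo $\ell$, and let $\langle t\rangle$ be the distance from $t\in\R$ to $\ell\mathbb Z$. For $\omega>0$ put
\begin{equation}\label{shift}
\bC=\omega\sum_{j=1}^{\ell}\mu^{-\langle j\rangle}\bu_{j+1}\bu_j^\top,\qquad\bb_0=\omega^2\bu_1.
\end{equation}
The vector $\bu_j$ is an eigenvector of $\bC^\top\bC$ and of $\bC\bC^\top$, with eigenvalues $\omega^2\mu^{-2\langle j\rangle}$ and $\omega^2\mu^{-2\langle j-1\rangle}$. Hence
\begin{equation}\label{shiftprop}
\mu(\bC)\le\mu,\qquad\sigma_j(\bC)=\omega\mu^{-\lfloor j/2\rfloor}\ \ (j\le\ell),\qquad\bC^\dag\bb_0=\omega\bu_0=\bC^\top\bu_1.
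\end{equation}

\subsection{Tikhonov regularization on a subspace}

For a subspace $\cV$, data $\wt\bb$, and $\lambda>0$, define
\begin{equation}\label{tik}
\bx_\lambda=\argmin_{\bx\in\cV}\ \|\wt\bb-\bA\bx\|^2+\lambda^2\|\bx\|^2.
\end{equation}
The following estimate is of a standard type; compare \cite[Chapter 5]{EHN}.

\begin{lemma}\label{tiklem}
If $\bx'=\bA^\top\bw$ and $\|\bA\bA^\dag\wt\bb-\bA\bx'\|\le\delta$, then for every $\bz\in\cV$,
$$\|\bx_\lambda-\bx'\|\le\|\bz-\bx'\|+\lambda\|\bw\|+\frac{\|\bA(\bz-\bx')\|+\delta}{\lambda}.$$
\end{lemma}
\begin{proof}
Put $\bh=\lambda^2\bw+\bA\bx'-\bA\bA^\dag\wt\bb$. Up to an additive constant, the objective in \eqref{tik} equals $J(\bx)=\|\bA(\bx-\bx')+\bh\|^2+\lambda^2\|\bx-\bx'\|^2$. Now use $\lambda\|\bx_\lambda-\bx'\|\le J(\bx_\lambda)^{1/2}\le J(\bz)^{1/2}$ and $\|\bh\|\le\lambda^2\|\bw\|+\delta$.
\end{proof}

\subsection{Random matrices}

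A Gaussian matrix has independent standard normal entries. Let $\bG\in\R^{N\times p}$ be Gaussian, let $\bM$ be fixed, and let $t>0$. Each of the inequalities
\begin{equation}\label{gauss}
\|\bM\bG\|\le\|\bM\|_F+(\sqrt p+t)\|\bM\|,\qquad\sigma_p(\bG)\ge\sqrt N-\sqrt p-t
\end{equation}
fails with probability at most $e^{-t^2/2}$; see \cite[Propositions 10.1 and 10.3]{HMT} and \cite[Theorem II.13]{DS}. For a Gaussian vector $\bg$ and a square matrix $\bM$, the Hanson--Wright inequality \cite{RV} states that, with an absolute constant $c_0>0$,
\begin{equation}\label{hw}
\mathbb P\{|\bg^\top\bM\bg-\tr\bM|>t\}\le2\exp\big(-c_0\min\{t^2/\|\bM\|_F^2,\ t/\|\bM\|\}\big).
\end{equation}
We also use the following conditioning property of Haar measure.

\medskip\noindent{\bf (H)} Let $\bU$ be a Haar distributed orthogonal matrix. Suppose that finitely many products with $\bU$ or $\bU^\top$ are taken, each vector being a function of the earlier results and of randomness independent of $\bU$. Let $\cS$ be the span of the vectors multiplied by $\bU$ and of the results of the products with $\bU^\top$, so that $\bU$ is known on $\cS$. Conditionally on all this information, the restriction of $\bU$ to $\cS^\perp$ is a uniformly distributed isometry onto $(\bU\cS)^\perp$.

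\medskip\noindent
For products with $\bU$ this is \cite[Theorem 3.1]{DEM}. The mixed case follows by applying it one product at a time, because the inverse of a uniformly distributed isometry is uniformly distributed.

\section{GMRES-type methods and other deterministic methods}\label{secdet}

\subsection{A sharp convergence bound for RSMAR and GMRES}

We start both methods from zero. Their $k$th iterates minimize $\|\bA(\bb-\bA\bx)\|$ and $\|\bb-\bA\bx\|$ over $\cK_k(\bA,\bb)$, and their residuals are denoted by $\br_k^{\rm A}$ and $\br_k$. Since $\bA\br_\star=\zero$ and $\br_\star\perp\ran(\bA)$,
\begin{equation}\label{dists}
\|\bA\br_k^{\rm A}\|=\dist\big(\bA\bb,\bA^2\cK_k(\bA,\bb)\big),\qquad
\|\br_k-\br_\star\|=\dist\big(\bA\bx_\star,\bA^2\cK_k(\bA,\bx_\star)\big).
\end{equation}
In this subsection $\mu$ and $d$ are as in Lemma \ref{landau}, and $\mu_i=\mu^{\min\{i,d\}}$. We first show that slow convergence prevents $\bA$ from shrinking the volume of a Krylov basis too much.

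\begin{lemma}\label{growth}
Let $\|\bv\|=1$ and $\bK_t=[\bv\ \ \bA\bv\ \cdots\ \bA^{t-1}\bv]$. Suppose that $\dist(\bA\bv,\ran(\bA^2\bK_{t-1}))\ge\beta>0$ for $1\le t\le i$. Then $\vol(\bA\bK_i)>0$ and
$$\frac{\vol(\bA^2\bK_i)}{\vol(\bA\bK_i)}\ge\frac{\beta^i}{\mu_1\cdots\mu_i}.$$
\end{lemma}
\begin{proof}
The case $i=0$ is trivial. Assume the assertion for $i-1$. By \eqref{vol1},
$$\vol(\bA\bK_i)\ge\beta\vol(\bA^2\bK_{i-1})>0,\qquad\vol(\bK_i)\le\vol(\bA\bK_{i-1}).$$
Lemma \ref{landau} then gives
\[\frac{\vol(\bA^2\bK_i)}{\vol(\bA\bK_i)}\ge\frac{\vol(\bA\bK_i)}{\mu_i\vol(\bK_i)}\ge\frac{\beta}{\mu_i}\,\frac{\vol(\bA^2\bK_{i-1})}{\vol(\bA\bK_{i-1})}.\qedhere\]
\end{proof}

To get the sharp power of $\mu$, we apply the lemma to $\bA$ for half of the steps and to $\bA^\top$ for the other half.

\begin{theorem}\label{rsmar}
Let $\mu(\bA)\le\mu$. For every $\bb$ and every $k\ge0$,
$$\|\bA\br_k^{\rm A}\|\le\varepsilon_k\|\bb\|,\qquad\|\br_k-\br_\star\|\le\varepsilon_k\|\bx_\star\|,$$
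where
$$\varepsilon_k=\bigg(\prod_{j=1}^{k+1}\mu_{\lfloor j/2\rfloor}\sigma_j\bigg)^{1/(k+1)}\le\big(\mu^{\lfloor(k+1)^2/4\rfloor}\sigma_1\cdots\sigma_{k+1}\big)^{1/(k+1)}.$$
For every $\mu\ge1$ and $k\ge0$, each method attains the last bound on some system for which it is positive.
\end{theorem}
\begin{proof}
By \eqref{dists}, it suffices to show that $\beta=\dist(\bA\bv,\bA^2\cK_k(\bA,\bv))\le\varepsilon_k$ for every unit vector $\bv$. Assume $\beta>0$. Let $\by$ be the normalized component of $\bA\bv$ orthogonal to $\bA^2\cK_k(\bA,\bv)$. Then
\begin{equation}\label{moments}
\by^\top\bA\bv=\beta,\qquad\by^\top\bA^t\bv=0\quad(2\le t\le k+1).
\end{equation}
Put $i=\lceil k/2\rceil$, $j=\lfloor k/2\rfloor$, $\bB=\bA^\top$, and
$$\bK=[\bv\ \ \bA\bv\ \cdots\ \bA^{i-1}\bv],\qquad\bL=[\by\ \ \bB\by\ \cdots\ \bB^{j-1}\by].$$
Taking inner products with $\bv$ and using \eqref{moments}, we find $\dist(\bB\by,\bB^2\cK_k(\bB,\by))\ge\beta$. So Lemma \ref{growth} applies to both $(\bA,\bv)$ and $(\bB,\by)$:
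\begin{equation}\label{both}
\frac{\vol(\bA^2\bK)}{\vol(\bA\bK)}\ge\frac{\beta^i}{\mu_1\cdots\mu_i},\qquad
\frac{\vol(\bB^2\bL)}{\vol(\bB\bL)}\ge\frac{\beta^j}{\mu_1\cdots\mu_j}.
\end{equation}
The matrices $\bX=[\bA\bK\ \ \bv\ \ \bB^2\bL]$ and $\bY=[\bA^2\bK\ \ \by\ \ \bB\bL]$ have $k+1$ columns. The blocks of $\bY^\top\bA\bX$ below the block diagonal are $\by^\top\bA^2\bK$, $\bL^\top\bA^3\bK$, and $\bL^\top\bA^2\bv$. Their entries have the form $\by^\top\bA^t\bv$ with $2\le t\le i+j+1=k+1$, so they vanish. The diagonal blocks are the Gram matrix of $\bA^2\bK$, the number $\beta$, and the Gram matrix of $\bB^2\bL$. By \eqref{vol2} and \eqref{vol1},
$$\vol(\bA^2\bK)^2\,\beta\,\vol(\bB^2\bL)^2\le\sigma_1\cdots\sigma_{k+1}\vol(\bA\bK)\vol(\bB^2\bL)\vol(\bA^2\bK)\vol(\bB\bL).$$
With \eqref{both} this gives
$$\beta^{k+1}\le(\mu_1\cdots\mu_i)(\mu_1\cdots\mu_j)\,\sigma_1\cdots\sigma_{k+1}=\varepsilon_k^{k+1}.$$
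The bound on $\varepsilon_k$ follows from $\sum_{t=1}^{k+1}\lfloor t/2\rfloor=\lfloor(k+1)^2/4\rfloor$.

For sharpness take $\bA=\bC$ from \eqref{shift} with $\ell\ge k+1$, and $\bv=\bu_0$. Then $\bA\bv=\omega\bu_1$ is orthogonal to $\bA^2\cK_k(\bA,\bv)$, so $\beta=\omega$. By \eqref{shiftprop}, the last bound also equals $\omega$. Choose $\bb=\bv$ for RSMAR and $\bb=\bA\bv$ for GMRES.
\end{proof}

For $k=\rank(\bA)$ the theorem recovers the fact that both methods reach a least squares solution \cite{BW,DFW}. For normal $\bA$, the factor $\varepsilon_k$ is the geometric mean of $\sigma_1,\ldots,\sigma_{k+1}$, and in general it is at most $\mu^d$ times this mean. When $d$ is large, the decay of the singular values has to overcome a factor of about $\mu^{k/4}$. We show next that other deterministic methods meet the same obstacle.

\subsection{A lower bound for all deterministic methods}

\begin{theorem}\label{detlow}
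If $n\ge2m+3$, then $\edet_m\ge\gamma(m+2)$.
\end{theorem}
\begin{proof}
Let $\ell=m+2$ and $\omega=\gamma(\ell)$, and assume $\omega>0$. Fix a unit vector $\bu_1$ and give the method $\bb=\omega^2\bu_1$. Write $\by_1,\ldots,\by_m$ for the vectors it multiplies and $\by_{m+1}$ for its output. When $\by_t$ appears, choose a unit vector $\bu_{t+1}$ orthogonal to $\bu_1,\ldots,\bu_t$ and to $\by_1,\ldots,\by_t$. This is possible because $2t<n$. If $t\le m$, answer with $\omega\sum_{j=1}^t\mu^{-\langle j\rangle}(\bu_j^\top\by_t)\bu_{j+1}$.

At the end, define $\bC$ by \eqref{shift}. Since $\bu_j\perp\by_t$ for $t<j\le\ell$, every answer equals $\bC\by_t$. By \eqref{shiftprop}, $(\bC,\bb)\in\cP_n(\mu,s)$. Its solution $\omega\bu_\ell$ is orthogonal to the output, so the error is at least $\omega$.
\end{proof}

For $s_j=j^{-a}$ and any $\mu>1$, the error therefore stays at or above the positive constant $\inf_j\mu^{\lfloor j/2\rfloor}j^{-a}$ until about $n/2$ products have been used.

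\subsection{The threshold for geometrically decaying singular values}

Theorem \ref{rsmar} controls residuals. To approximate $\bx_\star$ in the inconsistent case, we must also remove the null space component of the iterate. The next proof does so by a lifting step in the spirit of \cite{DFW,LMR}, taken along the residual of a later GMRES step.

\begin{theorem}\label{threshold}
Let $s_j=\rho^{j-1}$ with $0<\rho<1$. If $\mu\rho^2\ge1$, then $\edet_m=1$ whenever $n\ge2m+3$. If $\mu\rho^2<1$, then $\edet_m\le Ce^{-cm}$ for all $m$ and $n$, where $C,c>0$ depend only on $\mu$ and $\rho$. This rate is attained by \eqref{tik} with $\wt\bb=\bb$, $\cV=\cK_{m-1}(\bA,\bA\bb)$, and a suitable $\lambda=\lambda(m,\mu,\rho)$.
\end{theorem}
\begin{proof}
If $\mu\rho^2\ge1$, then $\mu^{\lfloor j/2\rfloor}\rho^{j-1}\ge(\mu\rho^2)^{(j-1)/2}\ge1=s_1$, and Theorem \ref{detlow} applies.

Now let $\theta=(\mu\rho^2)^{1/4}<1$, so that $\varepsilon_k\le\mu^{1/4}\theta^k$. We have $\|\bx_\star\|\le1$, and by \eqref{muformula}, $\bx_\star=\bA\bv$ with $\bv=\bA^\dag\bx_\star$ and $\|\bv\|\le\mu$. Write $\cK_i=\cK_i(\bA,\bx_\star)$. These subspaces lie in $\ran(\bA)$, where $\bA^\dag$ inverts $\bA$. Let $\bff_i$ be the component of $\bx_\star$ orthogonal to $\bA\cK_i=\bA^2\cK_i(\bA,\bv)$. The norms $\|\bff_i\|$ are nonincreasing, and Theorem \ref{rsmar} gives $\|\bff_i\|\le\mu^{5/4}\theta^i$. Fix $0<\varepsilon\le1/2$, and let $j$ be the first index with $\|\bff_j\|\le\varepsilon$. Then $j=O(\ln(1/\varepsilon))$, with a constant depending only on $\mu$ and $\rho$. We will find
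\begin{equation}\label{goal}
\bz\in\bA^2\cK_k=\cK_k(\bA,\bA\bb)\quad\mbox{with}\quad\|\bz-\bx_\star\|\le2\varepsilon,\qquad\mbox{for all }k\ge C_1\ln(1/\varepsilon),
\end{equation}
where $C_1=C_1(\mu,\rho)$. If $j=0$, take $\bz=\zero$. So assume $j\ge1$.

For $1\le i\le j$ put
$$T_i=\max_{\zero\ne\bu\in\cK_i}\frac{\|\bu\|}{\|\bA\bu\|},\qquad t_i=T_i\|\bff_{i-1}\|,\qquad\varphi_i=\|\bA^\dag\bff_i\|,$$
and let $T_0=t_0=0$ and $\varphi_0=\|\bv\|\le\mu$. The vector $\bff_{i-1}-\bff_i$ lies in $\bA\cK_i$ and has norm at most $\|\bff_{i-1}\|$. Hence $\varphi_i\le\varphi_{i-1}+t_i$. Every $\bu\in\cK_i$ is the orthogonal sum of a multiple of $\bff_{i-1}$ and a vector of $\bA\cK_{i-1}$. Hence
$$\|\bA^\dag\bu\|\le\big(\varphi_{i-1}/\|\bff_{i-1}\|+T_{i-1}\big)\|\bu\|.$$
Lemma \ref{landau} gives $\|\bu\|^2\le\mu\|\bA^\dag\bu\|\|\bA\bu\|$, and therefore $t_i\le\mu(\varphi_{i-1}+t_{i-1})$. It follows that $\varphi_i+t_i\le3\mu(\varphi_{i-1}+t_{i-1})$. Since $\|\bff_{j-1}\|>\varepsilon$, we obtain $T_j\le\mu(3\mu)^j/\varepsilon$.

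Write $\bx_\star-\bff_j=\bA\bu$ with $\bu\in\alpha\bx_\star+\bA\cK_{j-1}$. Since $\|\bA\bu\|\le1$, we have $|\alpha|\|\bff_{j-1}\|\le\|\bu\|\le T_j$, so $|\alpha|\le\mu(3\mu)^j\varepsilon^{-2}$. The GMRES residual satisfies $\br_k-\br_\star\in\bA\bx_\star+\bA^2\cK_k$. For $k\ge j$, the vector $\bz=\bA\bu-\alpha(\br_k-\br_\star)$ therefore lies in $\bA^2\cK_k$. By Theorem \ref{rsmar},
$$\|\bz-\bx_\star\|\le\varepsilon+\mu^{5/4}(3\mu)^j\varepsilon^{-2}\theta^k.$$
As $j=O(\ln(1/\varepsilon))$, this proves \eqref{goal}.

Lemma \ref{tiklem} with $\lambda=\sqrt\varepsilon$ and $\|\bA\|\le1$ now gives $\|\bx_\lambda-\bx_\star\|\le5\sqrt\varepsilon$. Computing $\bx_\lambda$ takes $m=k+1$ products. Choose $\varepsilon=e^{-k/C_1}$ when this is at most $1/2$. For the finitely many remaining $m$, take $\lambda=1$ and $\bz=\zero$ in Lemma \ref{tiklem} and enlarge $C$.
\end{proof}

\section{Randomized methods}\label{secran}

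\subsection{A randomized range restricted method}

In the example \eqref{shift}, multiplication by $\bC$ moves $\bb_0$ away from the solution $\omega\bu_0$. A random vector has components along $\bu_{-1},\bu_{-2},\ldots$, and these move toward it. This suggests replacing the subspace $\cK_k(\bA,\bA\bb)$ of RRGMRES by $\cV=\ran(\bA^q\bG)$ with $\bG$ Gaussian. Algorithm 1 solves \eqref{tik} on this subspace with at most $(q+1)p$ products. Since $\cV\subseteq\ran(\bA)$, no lifting is needed.

\begin{table}[H]
\centering
\begin{tabular}{l}
\toprule
{\bf Algorithm 1}. Randomized range restricted Tikhonov method\\
\midrule
{\bf Require}: range-symmetric $\bA\in\R^{n\times n}$, $\wt\bb\in\R^n$, integers $p,q\ge1$, $\lambda>0$\\
1:\ \ draw a Gaussian matrix $\bG\in\R^{n\times p}$ and set $\bV:=\bG$\\
2:\ \ {\bf for} $i=1,\ldots,q$ {\bf do}\\
3:\ \ \qquad replace $\bV$ by an orthonormal basis of $\ran(\bA\bV)$\\
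4:\ \ {\bf end for}\\
5:\ \ $\bB:=\bA\bV$\\
6:\ \ return $\bx_\lambda:=\bV(\bB^\top\bB+\lambda^2\bI)^{-1}\bB^\top\wt\bb$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{upper}
Let $\mu(\bA)\le\mu$ and $\sigma_j\le s_j$ for all $j$. For integers $q,k\ge1$, put $p=18qk$ and $\eta=6\mu^{(q+1)/2}\tau_q(k)$. With probability at least $1-2e^{-qk}$, both of the following hold.
\begin{itemize}
\item[\rm(i)] The orthogonal projector $\bP$ onto $\cV=\ran(\bA^q\bG)$ satisfies $\|\bA-\bA\bP\|\le\eta$.
\item[\rm(ii)] Whenever $\bA^\dag\bb=(\bA^\top\bA)^{\nu/2}\bw$ with $0<\nu\le1$ and $\|\bw\|\le1$, $\|\wt\bb-\bb\|\le\delta$, and $\lambda\ge\eta$, the output of Algorithm 1 satisfies $\|\bx_\lambda-\bA^\dag\bb\|\le5\lambda^\nu+\delta/\lambda$.
\end{itemize}
Consequently,
\begin{equation}\label{upperbound}
\eran_m\le30\,\mu^{(q+1)/2}\tau_q(k)\qquad\mbox{if }k\ge2\mbox{ and }m\ge18q(q+1)k.
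\end{equation}
\end{theorem}
\begin{proof}
Write $\tau=\tau_q(k)$ and $r=2qk$, so that $p=9r$. We first show, along the lines of \cite{HMT}, that with the stated probability
\begin{equation}\label{finder}
\|(\bA^\top)^q\bx\|\le6\tau^q\qquad\mbox{for all unit vectors }\bx\perp\cV.
\end{equation}
If $r\ge n$, then $\cV=\ran(\bA^q)$ almost surely and \eqref{finder} is trivial. Let $r<n$, and let $\bT$ be $\bA$ minus a best approximation of rank $k$ obtained by truncating its singular value decomposition. The matrix $\bA^q-\bT^q=\sum_{i=0}^{q-1}\bA^i(\bA-\bT)\bT^{q-1-i}$ has rank at most $qk$. By H\"older's inequality for Schatten norms,
$$\sum_{j>qk}\sigma_j(\bA^q)^2\le\|\bT^q\|_F^2\le\sum_{j>k}\sigma_j^{2q}\le k\tau^{2q}.$$
Take a singular value decomposition $\bA^q=\bU(\bS_1\oplus\bS_2)\bW^\top$ in which $\bS_1$ holds the $r$ largest singular values. The last display gives $\|\bS_2\|\le\tau^q$ and $\|\bS_2\|_F\le\sqrt r\,\tau^q$. Split the Gaussian matrix $\bW^\top\bG$ into corresponding row blocks $\bG_1,\bG_2$. By \eqref{gauss} with $t=\sqrt r$, with probability at least $1-2e^{-qk}$,
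$$\sigma_r(\bG_1^\top)\ge\sqrt r,\qquad\|\bS_2\bG_2\|\le5\sqrt r\,\tau^q.$$
If $\bx\perp\cV$ is a unit vector and $\bU^\top\bx$ has blocks $\bx_1,\bx_2$, then $\bG_1^\top\bS_1\bx_1=-\bG_2^\top\bS_2\bx_2$. Hence $\|\bS_1\bx_1\|\le5\tau^q$, and \eqref{finder} follows.

For such an $\bx$, let $a_j=\|(\bA^\top)^j\bx\|$. Lemma \ref{landau} gives $a_j^2\le\mu a_{j-1}a_{j+1}$. If $a_1>0$, then all $a_j$ are positive and $a_{j+1}/a_j\ge\mu^{-j}a_1$. In every case $a_q\ge\mu^{-q(q-1)/2}a_1^q$. Therefore
$$\|\bA\bx\|\le\mu a_1\le\mu^{(q+1)/2}a_q^{1/q}\le\eta,$$
which proves (i).

For (ii), write $\bA^\dag\bb=\bx'+\bx''$, where $\bx'$ is the component along the right singular vectors with $\sigma_j>\lambda$. Then $\bx'=\bA^\top\bw'$ with $\|\bw'\|\le\lambda^{\nu-1}$, while $\|\bx''\|\le\lambda^\nu$ and $\|\bA\bx''\|\le\lambda^{\nu+1}$. By (i), the vector $\bz=\bP\bx'$ satisfies $\|\bz-\bx'\|\le\lambda^\nu$ and $\|\bA(\bz-\bx')\|\le\lambda^{\nu+1}$. Lemma \ref{tiklem} with noise level $\delta+\lambda^{\nu+1}$ gives $\|\bx_\lambda-\bx'\|\le4\lambda^\nu+\delta/\lambda$, and (ii) follows.

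By the polar decomposition, the source condition of $\cP_n(\mu,s)$ is the case $\nu=1$. Taking $\delta=0$ and $\lambda\downarrow\eta$ gives \eqref{upperbound}, because $2e^{-2}<1/3$.
\end{proof}

Suppose that $\sum_{j=1}^\infty s_j^{2q}<\infty$ and $\delta>0$. Choose $\lambda=\delta^{1/(\nu+1)}$, and then choose $k$, independently of $n$, so that $\eta\le\lambda$. The bound in (ii) becomes $6\delta^{\nu/(\nu+1)}$. This is the optimal order in $\delta$ even for methods that know all of $\bA$ \cite[Chapter 3]{EHN}.

\subsection{A lower bound for all randomized methods}

A larger $q$ in \eqref{upperbound} suppresses the many small singular values more strongly, but each additional power costs a factor $\sqrt\mu$. We now show that adaptive methods face the same tradeoff. The first step confines the vectors that a method can produce on a randomly rotated problem.

\begin{lemma}\label{simulate}
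Fix a randomized method with $m$ products and a vector $\bb_0\in\R^n$. There is a procedure that uses a Gaussian matrix $\bG\in\R^{n\times(m+1)}$ and further independent randomness, and has the following properties for every $\bA_0\in\R^{n\times n}$. It generates $\bz_1,\ldots,\bz_{m+1}$ in turn, and accesses $\bA_0$ only through $\bA_0\bz_1,\ldots,\bA_0\bz_m$. These vectors satisfy
\begin{equation}\label{span}
\bz_t\in\ran(\bG)+\spa\{\bb_0,\bA_0\bz_1,\ldots,\bA_0\bz_{t-1}\}.
\end{equation}
Finally, $\bz_{m+1}$ has the distribution of $\bU^\top\bx$, where $\bU$ is Haar distributed and $\bx$ is the output of the method on $(\bU\bA_0\bU^\top,\bU\bb_0)$.
\end{lemma}
\begin{proof}
Let $\by_1,\ldots,\by_m$ be the vectors multiplied by the method, let $\by_{m+1}=\bx$, and put $\bz_t=\bU^\top\by_t$. The run consists of the successive evaluations
$$\bU\bb_0,\quad\bU^\top\by_1,\quad\bU(\bA_0\bz_1),\quad\ldots,\quad\bU(\bA_0\bz_m),\quad\bU^\top\by_{m+1}.$$
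The procedure samples each result from its conditional distribution, which is given by (H). Let $\cS$ be the subspace on which $\bU$ is already known. For a product with $\bU$, the normalized component of the argument in $\cS^\perp$, if there is one, is sent to a uniformly distributed unit vector of $(\bU\cS)^\perp$. We draw this vector using the further randomness. For the product $\bU^\top\by_t$, the normalized component of $\by_t$ in $(\bU\cS)^\perp$, if there is one, is sent to a uniformly distributed unit vector of $\cS^\perp$. We take the normalized projection onto $\cS^\perp$ of the $t$th column $\bg_t$ of $\bG$, which has not been used before. At this moment $\cS=\spa\{\bb_0,\bz_1,\bA_0\bz_1,\ldots,\bz_{t-1},\bA_0\bz_{t-1}\}$, and $\bz_t\in\cS+\spa\{\bg_t\}$. Induction gives \eqref{span}.
\end{proof}

\begin{theorem}\label{lower}
Let $m\ge1$ and $k=200(m+1)\le n$. Then
$$\eran_m\ge\frac13\min\Big\{\gamma(k),\ \inf_{q\ge1}\mu^{(q+1)/2}\tau_q(k)\Big\}.$$
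\end{theorem}
\begin{proof}
Let $2\omega$ be the minimum in the statement, and assume $\omega>0$. Put $p=m+1$.

{\it Step 1: the random problem}. Let $N_i=100p\,2^i$, where $i$ runs over the integers $i\ge0$ with $2N_i\le n$. Let $\bQ_i$ be independent Haar distributed orthogonal matrices of order $N_i$, and let $\bC$ be the shift \eqref{shift} of order $\ell=2p$. Define the $n\times n$ matrix
$$\bA_0=\bC\oplus\bigoplus_i s_{2N_i}\bQ_i\oplus\zero.$$
We regard $\bu_j$ and $\bb_0$ as vectors of $\R^n$ supported on the first block. Assign the singular values of $\bC$ to the indices $j\le\ell$, and those of the block $s_{2N_i}\bQ_i$ to the indices $N_i<j\le2N_i$. These are disjoint subsets of $\{1,\ldots,n\}$, and the value assigned to $j$ is at most $s_j$. Hence $\sigma_j(\bA_0)\le s_j$. All blocks other than $\bC$ are normal. By \eqref{shiftprop}, $(\bU\bA_0\bU^\top,\bU\bb_0)$ belongs to $\cP_n(\mu,s)$ for every orthogonal $\bU$, and its solution is $\omega\bU\bu_0$.

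Take $\bU$ Haar distributed and independent of the $\bQ_i$, and apply Lemma \ref{simulate}. The error of the method is distributed as $\|\bz-\omega\bu_0\|$, where $\bz=\bz_{m+1}$.

Put $\pi_q=\omega^q\mu^{-q(q+1)/2}$. By \eqref{shift},
\begin{equation}\label{back}
(\bA_0^\top)^q\bu_0=\pi_q\bu_{-q}\perp\bb_0\qquad(0\le q\le m).
\end{equation}
The intervals $2N_i<j\le4N_i$ cover $k<j\le n$. For $q\ge1$ this gives $2\sum_iN_is_{2N_i}^{2q}\ge k\tau_q(k)^{2q}$, and the choice of $\omega$ gives $\tau_q(k)^{2q}\ge4^q\pi_q^2$. Thus
\begin{equation}\label{mass}
\sum_iN_is_{2N_i}^{2q}\ge100p\,4^q\pi_q^2.
\end{equation}
With the convention $0^0=1$, this also holds for $q=0$, since $N_0=100p$.

{\it Step 2: products cannot cancel the Gaussian vectors}. A superscript $(i)$ denotes the rows belonging to the block $\bQ_i$. Fix $i$, and condition on $\bG$, on the further randomness, and on the other Haar blocks. The procedure then accesses $\bQ_i$ only through adaptive products with $\bz_1^{(i)},\ldots,\bz_m^{(i)}$. Orthonormalize these vectors in order, discarding dependent ones, and complete them by a fixed rule to $m$ orthonormal vectors. By (H), the image of each under $\bQ_i$ is uniformly distributed on the unit sphere orthogonal to the earlier images. So the images span a uniformly distributed $m$-dimensional subspace $\cW_i\subset\R^{N_i}$. Its distribution does not depend on the conditioning. Hence $\cW_i$ is independent of $\bG$, and it contains $\bQ_i\bz_t^{(i)}$ for all $t\le m$.

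In an orthonormal basis adapted to $\cW_i\oplus\cW_i^\perp$, the matrix $\bG^{(i)}$ therefore splits into Gaussian blocks $\bG'\in\R^{m\times p}$ and $\bG''\in\R^{(N_i-m)\times p}$. Apply \eqref{gauss} with $t=\sqrt{N_i}/5$, and recall that $N_i\ge100p$. Except with probability $2e^{-N_i/50}$,
$$\|\bG'\|\le0.4\sqrt{N_i},\qquad\sigma_p(\bG'')\ge0.69\sqrt{N_i}.$$
Since $\|\bG'\bc+\bh\|^2\ge\frac12\|\bh\|^2-\|\bG'\bc\|^2$ and $0.69^2-0.4^2>1/4$, it follows that
\begin{equation}\label{nocancel}
\|\bG^{(i)}\bc+\bh\|^2\ge\frac{N_i}4\|\bc\|^2+\frac12\|\bh\|^2\qquad\mbox{for all }\bc\in\R^p,\ \bh\in\cW_i.
\end{equation}
As $N_i\ge200\cdot2^i$, this holds for all $i$ at once with probability at least $0.96$. By Markov's inequality, with probability at least $0.92$,
\begin{equation}\label{markov}
\sum_{q=0}^m2^{-q}\|\bG^\top\bu_{-q}\|^2\le25p,
\end{equation}
because the left side has mean at most $2p$. From now on assume \eqref{nocancel} and \eqref{markov}.

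{\it Step 3: the error}. Put $\bv_0=\bz$. Repeated use of \eqref{span} gives scalars $\alpha_q$ and vectors $\bc_q\in\R^p$ with
$$\bv_q=\alpha_q\bb_0+\bG\bc_q+\bA_0\bv_{q+1},\qquad\bv_{q+1}\in\spa\{\bz_1,\ldots,\bz_{m-q}\}\qquad(0\le q\le m).$$
In particular $\bv_{m+1}=\zero$. We have $\bb_0^{(i)}=\zero$ and $\bQ_i\bv_{q+1}^{(i)}\in\cW_i$. So \eqref{nocancel} gives
$$\|\bv_q^{(i)}\|^2\ge\frac{N_i}4\|\bc_q\|^2+\frac{s_{2N_i}^2}2\|\bv_{q+1}^{(i)}\|^2.$$
Iterating, summing over $i$, and using \eqref{mass}, we get
$$\sum_i\|\bz^{(i)}\|^2\ge\frac14\sum_{q=0}^m2^{-q}\|\bc_q\|^2\sum_iN_is_{2N_i}^{2q}\ge25p\sum_{q=0}^m2^q\pi_q^2\|\bc_q\|^2.$$
On the other hand, $\bz=\sum_{q=0}^m\bA_0^q(\alpha_q\bb_0+\bG\bc_q)$. By \eqref{back}, the coordinate $\xi=\bu_0^\top\bz$ equals $\sum_q\pi_q\bu_{-q}^\top\bG\bc_q$. The Cauchy--Schwarz inequality and \eqref{markov} yield
$$\xi^2\le25p\sum_{q=0}^m2^q\pi_q^2\|\bc_q\|^2\le\sum_i\|\bz^{(i)}\|^2.$$
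Consequently,
\begin{equation}\label{finish}
\|\bz-\omega\bu_0\|^2\ge(\xi-\omega)^2+\xi^2\ge\omega^2/2.
\end{equation}
This holds with probability at least $0.88$ over the problem and the seed. So there is a fixed problem in $\cP_n(\mu,s)$ on which the error is at least $\omega/\sqrt2>2\omega/3$ with probability at least $0.88$.
\end{proof}

Suppose that all $s_j$ are positive and $k<n$. As $\mu\to\infty$, the lower bound tends to $s_1/3$. Thus range symmetry without a bound on $\mu$ gains at most a factor three over the output $\bx=\zero$ until about $n/200$ products have been used, however fast the $s_j$ decay.

\subsection{Matching bounds}

\begin{corollary}\label{algebraic}
Let $s_j=j^{-a}$ with $a>0$, and let $q=\lfloor1/(2a)\rfloor+1$. There are constants $c_a,C_a>0$, depending only on $a$, such that for all $\mu\ge1$ and $m\ge1$,
$$c_a\min\{1,\mu^{(q+1)/2}m^{-a}\}\le\eran_m\le C_a\min\{1,\mu^{(q+1)/2}m^{-a}\}.$$
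The upper bound holds for all $n$. The lower bound holds for all $n\ge n_0(a,\mu,m)$.
\end{corollary}
\begin{proof}
The number $q$ is the least integer with $2aq>1$. Hence $\tau_q(k)\le(2aq-1)^{-1/(2q)}k^{-a}$. For the upper bound use $\eran_m\le1$, together with \eqref{upperbound} for $k=\lfloor m/(18q(q+1))\rfloor$ when this is at least two.

For the lower bound let $k=200(m+1)\le400m$ and $n\ge2k$. For $t\ge q$ we have $\mu^{(t+1)/2}\tau_t(k)\ge\mu^{(q+1)/2}(2k)^{-a}$. For each of the finitely many $t<q$, the series $\sum_j j^{-2at}$ diverges, so $\tau_t(k)\to\infty$ as $n\to\infty$. Finally, $\lfloor j/2\rfloor\ge(q+1)/2$ for $j\ge q+2$, so $\gamma(k)\ge\min\{(q+1)^{-a},\mu^{(q+1)/2}k^{-a}\}$. Apply Theorem \ref{lower}.
\end{proof}

The optimal exponent of $\mu$ is therefore a step function of $a$. It is $1$ for $a>1/2$, $3/2$ for $1/4<a\le1/2$, $2$ for $1/6<a\le1/4$, and so on. The next corollary treats matrices of numerical rank $r$ whose remaining singular values need not decay. For fixed $\mu>1$, the loss grows faster than every power of $\ln(n/m)$ and more slowly than every power of $n/m$.

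\begin{corollary}\label{flat}
Let $\mu>1$, $s_1=\cdots=s_r=1$, and $s_j=\varepsilon\in(0,1]$ for $j>r$. Let $1\le m\le n/800$, and put
$$q=\big\lceil\sqrt{\ln(n/m)/\ln\mu}\,\big\rceil,\qquad\Lambda=\exp\sqrt{\ln\mu\,\ln(n/m)}.$$
If $r\ge2q$ and $m\ge18q(q+1)r$, then
$$\tfrac1{90}\min\{1,\varepsilon\Lambda\}\le\eran_m\le270\,\mu\,\varepsilon\Lambda.$$
\end{corollary}
\begin{proof}
For $r\le k\le n$ we have $\tau_t(k)=\varepsilon(n/k-1)^{1/(2t)}$. In \eqref{upperbound} take $k=\lfloor m/(18q(q+1))\rfloor\ge r$. Then $k\ge m/(36q(q+1))$, so $\tau_q(k)\le9\varepsilon(n/m)^{1/(2q)}$. The choice of $q$ gives $\mu^{(q+1)/2}(n/m)^{1/(2q)}\le\mu\Lambda$, and the upper bound follows.

In Theorem \ref{lower} we have $r\le k\le400m\le n/2$. Hence $\tau_t(k)\ge\varepsilon(n/m)^{1/(2t)}/30$ for all $t\ge1$. The arithmetic--geometric mean inequality gives $\mu^{t/2}(n/m)^{1/(2t)}\ge\Lambda$. Also $\gamma(k)\ge\min\{1,\varepsilon\mu^{r/2}\}$ and $\mu^{r/2}\ge\mu^q\ge\Lambda$.
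\end{proof}

\subsection{GMRES-type methods with few random vectors}

One might hope that a random initial guess, or noise in $\bb$, would remove the obstruction of Theorem \ref{detlow}. With a Gaussian initial guess and Gaussian noise, the iterates of GMRES, RRGMRES, RSMAR, and DGMRES after fewer than $k$ products lie in $\cK_k(\bA,[\bb\ \ \bG])$, where $\bG$ has two columns. This remains true with restarts and lifting. The following theorem shows that the worst-case error of these methods then decays at most logarithmically.

\begin{theorem}\label{few}
Let $\mu>1$ and $s_j=j^{-a}$ with $a>0$. There is $c=c(\mu,a)>0$ with the following property. For all $p\ge1$ and $k\ge2$, there are $n$ and $(\bA,\bb)\in\cP_n(\mu,s)$ such that, for Gaussian $\bG\in\R^{n\times p}$,
$$\dist\big(\bx_\star,\cK_k(\bA,[\bb\ \ \bG])\big)\ge c\,(p+\ln k)^{-a}$$
with probability at least $3/4$.
\end{theorem}
\begin{proof}
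Let $\bA$ be the direct sum of copies number $0,1,\ldots,R$ of the shift $\bC$ of order $\ell=2k$, where $R$ is chosen below and
$$\omega=(R+1)^{-a}\inf_{j\ge1}\mu^{\lfloor j/2\rfloor}j^{-a}.$$
Let $\bb$ equal $\bb_0$ in copy $0$ and vanish elsewhere. By \eqref{shiftprop}, $(\bA,\bb)\in\cP_n(\mu,s)$ with $n=(R+1)\ell$.

The matrices $\bD_q=\bC^q/\|\bC^q\|_F$, $0\le q<k$, are orthonormal in the trace inner product. Each $\bD_q\bD_q^\top$ is diagonal in the basis $\{\bu_j\}$. Put $d_{qj}=\|\bD_q^\top\bu_j\|\le1$, and let $\bE=[d_{qj}]$. For $q\ge1$, the number $d_{qj}$ is proportional to $\mu^{-f(j)}$, where $f(j)=\langle j-1\rangle+\cdots+\langle j-q\rangle$. The function $f$ is symmetric about $(q+1)/2$. If $0<h=j-q/2<\ell/2$, then
$$f(j+1)-f(j)=\langle h+q/2\rangle-\langle h-q/2\rangle=\min\{2h,q,\ell-2h\}\ge1.$$
Hence $d_{qj}\le\mu^{1-\langle j-q/2\rangle}$. The part of $\bE$ with $q\ge1$ thus has row and column sums bounded in terms of $\mu$, and the row $q=0$ is a unit vector. So $\|\bE\|\le K$ for some $K=K(\mu)\ge1$. Moreover,
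$$F_{qq'}:=\|\bD_q^\top\bD_{q'}\|_F=\Big(\sum_jd_{qj}^2d_{q'j}^2\Big)^{1/2}\le(\bE\bE^\top)_{qq'},$$
so the matrix $[F_{qq'}]$ has norm at most $K^2$.

Let $\bG_0,\ldots,\bG_R$ be the row blocks of $\bG$, and put $\bH_{qq'}=R^{-1}\sum_{i=1}^R\bG_i^\top\bD_q^\top\bD_{q'}\bG_i$. The block matrix $\bH=[\bH_{qq'}]$ has mean $\bI$. For unit vectors $\bc,\bc'\in\R^p$, the number $\bc^\top\bH_{qq'}\bc'$ is a quadratic form in the entries of $\bG$. Its matrix has Frobenius norm $F_{qq'}/\sqrt R$ and spectral norm at most $F_{qq'}/R$. Apply \eqref{hw} with $t=F_{qq'}/(4K^2)$ to all $\bc,\bc'$ in a $1/4$-net of the unit sphere with at most $9^p$ points. Except with probability $2k^29^{2p}\exp(-c_0R/(16K^4))$, we obtain
$$\|\bH_{qq'}-\mathbb E\bH_{qq'}\|\le F_{qq'}/(2K^2)\qquad\mbox{for all }q,q',$$
and hence $\|\bH-\bI\|\le1/2$. Choose $R=\lceil K'(p+\ln k)\rceil$, with $K'=K'(\mu)$ so large that this failure probability is at most $1/8$ and $R\ge16K^2p$. The sum $\sum_q\|\bG_0^\top\bD_q^\top\bu_0\|^2$ has mean $p\sum_qd_{q0}^2\le K^2p$. So it is at most $8K^2p\le R/2$ with probability at least $7/8$.

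Assume both events, and let $\bz\in\cK_k(\bA,[\bb\ \ \bG])$. There are $\bc_q\in\R^p$ such that the part of $\bz$ in copy $i$ is $\sum_q\bD_q\bG_i\bc_q$, plus a vector of $\spa\{\bu_1,\ldots,\bu_k\}$ when $i=0$. The part in copies $1,\ldots,R$ has squared norm at least $\frac R2\sum_q\|\bc_q\|^2$. The coordinate $\xi$ of $\bz$ along $\bu_0$ in copy $0$ satisfies $\xi^2\le\frac R2\sum_q\|\bc_q\|^2$. As in \eqref{finish}, $\|\bz-\bx_\star\|\ge\omega/\sqrt2$.
\end{proof}

\subsection{Summary of the error bounds}

Table \ref{summary} collects the results for geometric and algebraic decay. The randomized bound for geometric decay is \eqref{upperbound} with $q=1$.

\begin{table}[H]
\caption{Optimal worst-case error on $\cP_n(\mu,s)$ after $m$ products, for sufficiently large $n$. Here $q=\lfloor1/(2a)\rfloor+1$, and no constant depends on $m$ or $n$.}\label{summary}
\begin{center}
\begin{tabular}{l|c|c}\toprule
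Singular value bounds & Deterministic methods & Randomized methods\\ \midrule
$s_j=\rho^{j-1}$, $\mu\rho^2<1$ & $O(e^{-cm})$ & $O(\mu\rho^{m/36})$\\
$s_j=\rho^{j-1}$, $\mu\rho^2\ge1$ & exactly $1$ & $O(\mu\rho^{m/36})$\\
$s_j=j^{-a}$, $\mu>1$ & at least a positive constant & $\Theta(\min\{1,\mu^{(q+1)/2}m^{-a}\})$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Concluding remarks and future work}\label{end}

With a bound on $\mu$, range symmetry does replace the transpose for matrices whose singular values decay geometrically or algebraically. In the worst case, however, the Krylov subspace of $\bb$ exploits it only when the decay is fast enough. For geometric decay the exact condition is $\mu\rho^2<1$. For algebraic decay and $\mu>1$, randomization is necessary, and in large dimension Algorithm 1 attains the optimal dependence on both $m$ and $\mu$. The lower bounds are worst-case statements. They do not exclude fast convergence of GMRES-type methods on particular matrices, and Theorem \ref{rsmar} guarantees fast decay of their residuals when the singular values decay and $\mu^d$ is moderate.

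Three questions remain open. First, Theorems \ref{upper} and \ref{lower} are not matched for every sequence $s$: the upper bound spends a factor of order $q^2$ more products, and it does not contain the term $\gamma(k)$. Second, our parameters $p$, $q$, and $\lambda$ are chosen a priori, and an a posteriori rule with the same cost would be useful. Third, the analysis assumes exact arithmetic, and we have neither analyzed rounding errors nor tested the method numerically.

\end{document}
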